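# DOUBLY EXPONENTIAL CONVERGENCE OF INEXACT PROXIMAL STEPS WITH A FIXED PARAMETER FOR SUBANALYTIC OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for subanalytic operators in $\mathbb R^d$, fast convergence of proximal methods requires neither large parameters, nor monotonicity, nor a regularity condition at the solutions. We assume that the resolvent has a Lipschitz branch for one parameter $\gamma$, and that proximal subproblems centered in some open set are solvable on a compact piece of this branch for arbitrarily large parameters. An extrapolation scheme using only inexact proximal steps with parameter $\gamma$ and a suitable constant relative tolerance then reaches residual $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps, with constants depending on the problem. This applies near the zeroes of subanalytic operators with maximal hypomonotone inverse. It also applies to analytic programs with a convex semialgebraic constraint set, at any strict local minimizer satisfying Robinson's constraint qualification. In our steps the relative error is measured from a guess of the answer. With the usual relative error test no such result is possible: for $d\ge2$, every deterministic method needs $\Omega((\log(1/\varepsilon))^{1-1/d})$ steps for some strongly monotone, Lipschitz, subanalytic operator and some admissible errors.

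**Key words.** proximal point algorithms, relative errors, nonmonotone operators, subanalytic sets, superlinear convergence, multiplier methods

**AMS subject classifications.** 90C30, 65K15, 65H20, 32B20

## 1. Introduction.

Let $T:\mathbb R^d\to\mathcal P(\mathbb R^d)$ be a point-to-set operator, identified with its graph. We ask how fast a zero of $T$ can be found by solving proximal subproblems

$$(y,v)\in T,\qquad y+\gamma v=p, \tag{1}$$

when the parameter $\gamma>0$ stays fixed and each subproblem is solved only up to a constant relative error.

The proximal point algorithm takes $y$ as the next center $p$. Rockafellar analyzed it for monotone operators [14] and related it to multiplier methods [15]. The hybrid methods of Solodov and Svaiter [17] accept a pair $(y,v)\in T$ under a test such as

$$\|y+\gamma v-p\|\le\kappa\|v\|, \tag{2}$$

and move the center to $p-\gamma v$. Building on [13], Iusem, Pennanen, and Svaiter [9] proved local convergence of this scheme without monotonicity. They assume that $T^{-1}$ is maximal $\rho$-hypomonotone near the solutions, that $\gamma>2\rho$, and that $\kappa=\sigma(\gamma/2-\rho)$ with $\sigma\in[0,1)$.

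If $T^{-1}$ is Lipschitz continuous near the origin, the rate obtained in [9] is linear, and it becomes superlinear when the parameters tend to infinity. As observed in section 5 of [9], the latter gain is doubtful, because the subproblems then become as ill-conditioned as the original problem. Without the Lipschitz assumption a fixed parameter performs much worse. For $T(x)=x^3$ the exact iterates approach zero like $n^{-1/2}$ (see [11] for rates under Hölder error bounds). For $T(x)=-x^3$ they move away from zero.

Superlinear convergence with bounded parameters has been obtained under further hypotheses. The quasi-Newton schemes of [3], [19] assume differentiability at the solution. The method of [4] allows nonsmoothness and nonisolated solutions, but uses generalized Jacobians and a linear error bound. Newton-type methods also work under a Hölder error bound whose exponent is not too small [10]. For minimization, [8] uses higher derivatives and a bound on the order of growth. We will need none of these, provided that the operator is subanalytic.

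Our steps differ from (2) in one respect. Given a center $p$ and a guess $w$ for $v$, a *step at* $(p,w)$ returns a pair $(y,v)$ such that

$$(y,v)\in\Gamma,\qquad \|y+\gamma v-p\|\le\kappa\|v-w\|. \tag{3}$$

Here $\Gamma\subset T$ is a fixed part of the graph, which serves to localize the method. The test (3) is the test (2) for the operator $T-w$ and the center $p-\gamma w$. It asks the inner procedure to improve on the guess by a constant factor. In the setting of section 6, one explicit iteration suffices for this. We make no assumption on which admissible pair is returned.

Our assumptions are the following.

**A1.** There is $L>0$, with $\kappa L<1$, such that $\|v-v'\|\le L\|(y+\gamma v)-(y'+\gamma v')\|$ for all $(y,v),(y',v')\in\Gamma$.

Under A1, the rule $F(y+\gamma v)=v$ defines an $L$-Lipschitz map on $\Omega=\{y+\gamma v:(y,v)\in\Gamma\}$, the Yosida regularization of $\Gamma$. Zeroes of $F$ are zeroes of $T$. We call $p'=y+\gamma v$ the *output* of the step (3), and note that the step also provides $F(p')=v$.

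**A2.** $D\subset\Omega$ is a compact subanalytic set, and the restriction of $F$ to $D$ is subanalytic.

**A3.** There is a nonempty open set $O$ such that, for every $a\in O$ and for arbitrarily large $\tau$, some $(y,v)\in\Gamma$ satisfies $y+\tau v=a$ and $y+\gamma v\in\operatorname{int}D$.

Thus A3 asks only that proximal points with large parameters exist. We never solve a subproblem with such a parameter. With $\lambda=1/(\tau-\gamma)$, A3 says that $F(p)+\lambda(p-a)=0$ has a solution in $\operatorname{int}D$ for arbitrarily small $\lambda>0$.

We now state the algorithm. Given $a\in O$ and a positive integer $q$, let

$$H_s(p)=F(p)+s^q(p-a). \tag{4}$$

An *$s$-step at $z$* is a step at $(z,s^q(a-z))$. A *cycle* with parameters $(a,q,m)$, where $m$ is a positive integer, starts from $s\in(0,1/2]$ and a point $p\in D$ at which $F$ is known. It sets $h=s^{4m}$ and $k=10m$, and has three parts.

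1. For $i=1,\dots,d$, choose a unit vector $u_i$ orthogonal to $\Delta_1,\dots,\Delta_{i-1}$, and let $p+\Delta_i$ be the output of a step at $(p+hu_i,F(p))$. Define the matrix $M$ by $M\Delta_i=H_s(p+\Delta_i)-H_s(p)$.
2. For $i=0,\dots,k$, let $s_i=s+ih$. Starting from $z=p$, repeat $4k$ times: take the output $z'$ of an $s_i$-step at $z$, and replace $z$ by $z'-M^{-1}H_{s_i}(z')$. Call the result $z_i$.
3. Let $P$ be the polynomial of degree at most $k$ with $P(s_i)=z_i$ for all $i$. Let $p^+$ be the output of an $s^2$-step at $P(s^2)$.

The cycle *succeeds* if $M$ is invertible, all centers and outputs lie in $D$, and

$$\|H_{s^2}(p^+)\|\le s^{10m},\qquad \|p^+-p\|\le s^{1/2}. \tag{5}$$

It stops and *fails* as soon as one of these requirements is violated.

ALGORITHM 1. Fix a list $(a_j,q_j,m_j)$, $j\ge1$, in which every triple formed by a rational point of $O$ and two positive integers occurs infinitely often. Run $j$ uses the $j$th triple. It first *searches* for $s\in(0,2^{-j}]$ and $p\in D$ with

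$$\|H_s(p)\|\le s^{5m}. \tag{6}$$

It then performs cycles, replacing $(p,s)$ by $(p^+,s^2)$ after each success. At the first failure, run $j+1$ begins.

We prove in Theorem 1 that only finitely many runs occur, that the last one converges doubly exponentially to a zero of $T$, and that residual $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ steps. This is the most one can expect, since even for analytic scalar equations no iteration based on function values has order greater than two [2]. The theorem covers all finite dimensional subanalytic instances of [9] (Corollary 1), as well as sets of zeroes with nonzero topological degree (Corollary 2). Theorem 3 applies it to nonconvex programs with no second-order condition.

Theorem 2 shows that the guess $w$ cannot be dispensed with. With the test (2), doubly exponential convergence is impossible even for strongly monotone operators. For subanalytic operators, then, the obstacle to such convergence lies in how the error is measured, and not in the boundedness of the parameter.

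Several ingredients are borrowed. The zeroes of (4), for generic $a$, form the homotopy path of [5]. Extrapolation in a fractional power of a homotopy parameter is the power series method of [12] for analytic systems, and it also appears in interior point methods [18]. The adversary in Theorem 2 uses interpolation, in the tradition of [2]. To our knowledge, the step count for nonsmooth, nonmonotone operators with inexact resolvents is new, and so is the lower bound.

The results are asymptotic and assume exact arithmetic. Their constants may be very large. In the general nonmonotone case, the search for (6) is finite but exhaustive.

## 2. Subanalytic operators.

Throughout, subanalytic means globally subanalytic, and a map or operator is subanalytic when its graph is. Semialgebraic sets are subanalytic. So is the restriction to a closed ball of a map analytic on a neighborhood of that ball. We use the following facts, for which we refer to [1], [6].

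- (S1) Sets and maps defined from subanalytic ones by first-order formulas, for instance by infima or derivatives, are subanalytic.
- (S2) Subanalytic maps do not increase dimension. A subanalytic subset of $\mathbb R^d$ of dimension less than $d$ is nowhere dense and has measure zero. A subanalytic $Y\subset\mathbb R^d\times\mathbb R$ has dimension at most $d$ if and only if the points of $\mathbb R^d$ over which its fiber is infinite form a set of dimension less than $d$.
- (S3) A subanalytic map on a compact set $D\subset\mathbb R^d$ is $C^2$ outside a closed subanalytic set $\Sigma\supset\partial D$ of dimension less than $d$.
- (S4) A subanalytic subset of $(0,1)\times\mathbb R^d$ with finite fibers over $(0,1)$ is, over some interval $(0,\lambda_0)$, a finite union of graphs of subanalytic maps.
- (S5) If $\phi:(0,\lambda_0)\to\mathbb R$ is bounded and subanalytic, then $s\mapsto\phi(s^q)$ extends analytically to $s=0$ for some integer $q\ge1$. Consequently, every positive subanalytic function $\phi$ satisfies $s^m\le\phi(s)\le s^{-m}$ for some $m$ and all small $s>0$.
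- (S6) Every point in the closure of a subanalytic set is the limit, as $t\to0^+$, of a $C^1$ curve lying in the set.

We write $B(x,r)$ for a closed ball. The letter $C$ denotes constants that may change from line to line. The first lemma shows that inexact steps are accurate enough for taking finite differences.

LEMMA 1. *Assume* A1, *and let $\theta=\kappa L$.*

(i) *If $0<s\le1$, $z\in\Omega$, and $z'$ is the output of an $s$-step at $z$, then $\|z'-z\|\le\kappa(1-\theta)^{-1}\|H_s(z)\|$. Hence $\|H_s(z')\|\le C\|H_s(z)\|$, and $\|z'-c\|\le C\|z-c\|$ for every zero $c$ of $H_s$. Here $C$ depends only on $\kappa$ and $L$.*

(ii) *In part* 1 *of a cycle, $\|\Delta_i\|\le h/(1-\theta)$. The matrix $\Delta$ with columns $\Delta_i$ is invertible, and $\|\Delta^{-1}\|\le C/h$, where $C$ depends only on $d$ and $\theta$.*

*Proof.* (i) With $w=s^q(a-z)$ we have $F(z)-w=H_s(z)$. By (3) and A1,

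$$\|z'-z\|\le\kappa\|F(z')-w\|\le\theta\|z'-z\|+\kappa\|H_s(z)\|.$$

This gives the first bound. The others follow because $H_s$ is $(L+1)$-Lipschitz.

(ii) By (3) and A1, $\|\Delta_i-hu_i\|\le\theta\|\Delta_i\|$. Therefore $\|\Delta_i\|\le h/(1-\theta)$, and

$$2h\langle\Delta_i,u_i\rangle=\|\Delta_i\|^2+h^2-\|\Delta_i-hu_i\|^2\ge h^2.$$

Since $u_i$ is orthogonal to the preceding columns, $\Delta_i$ is at distance at least $h/2$ from their span. Thus $|\det\Delta|\ge(h/2)^d$, and Cramer's rule gives the bound on $\Delta^{-1}$. □

## 3. Existence results.

The zeroes of $F$ may be arbitrarily degenerate. For most $a$, however, the zeroes of $H_s$ are nondegenerate, and their conditioning deteriorates only polynomially as $s\to0$.

LEMMA 2. *Assume* A1–A3. *There is a subanalytic set $\mathcal N\subset\mathbb R^d$ of dimension less than $d$ with the following property. For each $a\in O\setminus\mathcal N$ there are integers $q,m,r\ge1$, a number $s_*\in(0,1)$, and maps $c_1,\dots,c_r$ analytic on a neighborhood of $[0,s_*]$, such that for all $s\in(0,s_*]$ the zeroes of $H_s$ in $D$ are $c_1(s),\dots,c_r(s)$, and*

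(i) *$B(c_j(s),s^m)\subset\operatorname{int}D$, and $F$ is $C^2$ on this ball with $\|F''\|\le s^{-m}$;*

(ii) *$H_s'(c_j(s))$ is invertible, and its inverse has norm at most $s^{-m}$;*

(iii) *$\min_j\|p-c_j(s)\|\le s^{-m}\|H_s(p)\|$ for all $p\in D$.*

*Proof.* Take $\Sigma$ as in (S3). Let $X$ be the set of $(p,\lambda)\in D\times(0,1)$ such that either $p\in\Sigma$, or $p\notin\Sigma$ and $\det(F'(p)+\lambda I)=0$. Its fiber over each $p\notin\Sigma$ is finite, so $\dim X\le d$ by (S2). The image $Y$ of $X$ under

$$(p,\lambda)\mapsto(p+F(p)/\lambda,\ \lambda)$$

also has dimension at most $d$. Let $\mathcal N$ be the set of points $a$ over which the fiber of $Y$ is infinite. By (S2), $\dim\mathcal N<d$.

Fix $a\in O\setminus\mathcal N$. For all small $\lambda$ we have $(a,\lambda)\notin Y$. Hence every zero in $D$ of $F+\lambda(\cdot-a)$ lies outside $\Sigma$, and the derivative there is invertible. These zeroes are isolated, so they are finitely many by compactness. By (S4) and A3, for small $\lambda$ they form a finite and nonempty family of bounded subanalytic branches. By (S5) there is a common $q$ such that all branches are analytic in $s=\lambda^{1/q}$ at $s=0$. This defines $c_1,\dots,c_r$.

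For small $s$, consider the functions

$$\phi_1(s)=\tfrac12\min_j\operatorname{dist}(c_j(s),\Sigma),\qquad \phi_2(s)=1+\max_j\ \max_{B(c_j(s),\phi_1(s))}\|F''\|,$$

$$\phi_3(s)=\max_j\|H_s'(c_j(s))^{-1}\|,\qquad \phi_4(s)=\inf_p\frac{\|H_s(p)\|}{\min_j\|p-c_j(s)\|},$$

where the infimum is over the points of $D$ other than the $c_j(s)$. The balls in $\phi_2$ lie in $\operatorname{int}D\setminus\Sigma$, because $\Sigma\supset\partial D$. The quotient in $\phi_4$ is bounded away from zero near each $c_j(s)$, by invertibility of the derivative, and elsewhere by compactness. Thus all four functions are finite and positive, and they are subanalytic by (S1). By (S5) they lie between $s^m$ and $s^{-m}$ for some $m$ and all small $s$. This proves (i)–(iii). □

Next we check that the search in Algorithm 1 can be carried out.

PROPOSITION 1. *Assume* A1–A3. *In run $j$, go through a fixed dense sequence of pairs $(z,s)$ in $D\times(0,2^{-j}]$, performing an $s$-step at $z$ for each pair. An output $p\in D$ satisfying* (6) *appears within a number of steps which does not depend on the errors.*

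*Proof.* By A3 there are $\bar s\in(0,2^{-j})$ and $c\in\operatorname{int}D$ with $H_{\bar s}(c)=0$. As $(z,s)\to(c,\bar s)$, we have $H_s(z)\to0$. By Lemma 1(i), there is a neighborhood of $(c,\bar s)$ on which every admissible output lies in $D$ and satisfies (6). The dense sequence meets this neighborhood. □

Any other search whose length is bounded independently of the errors may be used instead. Remark 1 gives a better one in the hypomonotone case.

## 4. Convergence analysis.

The main point is that a cycle with the right parameters cannot fail once $s$ is small.

LEMMA 3. *Assume* A1–A3, *let $a\in O\setminus\mathcal N$, and take $q,m$ from Lemma* 2. *There is $\hat s>0$ such that every cycle with parameters $(a,q,m)$, started from $s\le\hat s$ and $p\in D$ satisfying* (6), *succeeds, whatever the errors.*

*Proof.* All constants below are independent of $s$, $p$, and the errors. We decrease $\hat s$ finitely many times. In particular, we may assume that $s_k\le2s\le s_*$.

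By (6) and Lemma 2(iii), some branch $c=c_j$ satisfies $\|p-c(s)\|\le s^{4m}=h$. Since $c$ is Lipschitz on $[0,s_*]$,

$$\|c(s_i)-c(s)\|\le Ch,\qquad\|p-c(s_i)\|\le Ch\qquad(0\le i\le k). \tag{7}$$

For small $s$, points within $Ch$ of $c(s)$ belong to the ball of Lemma 2(i), and hence to $D$. Write $J=H_s'(c(s))$.

Consider part 1. By Lemma 1(ii), all its centers and outputs are within $Ch$ of $c(s)$. Lemma 2(i) gives $\|(M-J)\Delta_i\|\le Cs^{-m}h^2$. Therefore

$$\|M-J\|\le Cs^{-m}h=Cs^{3m},\qquad\|M^{-1}\|\le2s^{-m}, \tag{8}$$

using Lemma 1(ii) for the first bound, and the first bound together with Lemma 2(ii) for the second.

Consider part 2, and fix $i$. Suppose that $\|z-c(s_i)\|\le\|p-c(s_i)\|$, as is the case initially. By Lemma 1(i), $\|z'-c(s_i)\|\le C\|z-c(s_i)\|$. By (7), the point $z$ and the segment from $c(s_i)$ to $z'$ are within $Ch$ of $c(s)$. We can thus write

$$H_{s_i}(z')=\bar J\,(z'-c(s_i)),$$

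where $\bar J$ is the mean of $H_{s_i}'$ over that segment. Lemma 2(i) and $|s_i^q-s^q|\le Ch$ give $\|\bar J-J\|\le Cs^{3m}$. The new iterate $z^+=z'-M^{-1}H_{s_i}(z')$ then satisfies

$$\|z^+-c(s_i)\|=\|M^{-1}(M-\bar J)(z'-c(s_i))\|\le Cs^{2m}\|z-c(s_i)\|\le s^m\|z-c(s_i)\|,$$

using (8) in the first inequality and the smallness of $s$ in the second. By induction all centers and outputs of part 2 lie in $D$, and

$$\|z_i-c(s_i)\|\le Ch\,s^{4km}=Ch^{k+1}. \tag{9}$$

Consider part 3. Let $P_c$ be the polynomial of degree at most $k$ which interpolates $c$ at $s_0,\dots,s_k$. The nodes and the point $s^2$ lie in $[0,2s]$, and $c^{(k+1)}$ is bounded on $[0,s_*]$. The interpolation error formula, applied to each coordinate, gives

$$\|P_c(s^2)-c(s^2)\|\le Cs^{k+1}.$$

The Lagrange basis polynomials are bounded at $s^2$ by $(2s/h)^k$. So (9) gives

$$\|P(s^2)-P_c(s^2)\|\le C(s/h)^kh^{k+1}\le Cs^{k+1}.$$

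Combining these estimates with Lemma 1(i), and recalling that $k=10m$, we get

$$\|P(s^2)-c(s^2)\|+\|p^+-c(s^2)\|\le Cs^{10m+1}. \tag{10}$$

For small $s$, both $P(s^2)$ and $p^+$ lie in $B(c(s^2),s^{2m})$, which is contained in $D$ by Lemma 2(i). Finally, (10) yields

$$\|H_{s^2}(p^+)\|\le Cs^{10m+1},\qquad \|p^+-p\|\le Cs^{10m+1}+\|c(s^2)-c(s)\|+h\le Cs.$$

These imply (5) for small $s$. □

THEOREM 1. *Assume* A1–A3. *Then Algorithm* 1 *has the following properties, whatever pairs satisfying* (3) *are returned by the steps.*

(a) *There is a last run. All its cycles succeed, and each takes $d+400m^2+40m+1$ steps, where $m$ is the parameter of that run. The pairs $(y^n,v^n)\in T$ returned at the end of its cycles satisfy*

$$\|y^n-x^*\|+\|v^n\|\le C\,2^{-2^{n-1}} \tag{11}$$

*for some zero $x^*\in D$ of $T$.*

(b) *There are constants $N_0,N_1$, independent of $\varepsilon$ and of the errors, such that for every $\varepsilon\in(0,1/4]$ a pair $(y,v)\in T$ with $\|v\|\le\varepsilon$ is obtained within $N_0+N_1\log_2\log_2(1/\varepsilon)$ steps.*

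*Proof.* Since $\mathcal N$ is nowhere dense, $O\setminus\mathcal N$ contains a rational point $a$. Take $q,m,\hat s$ from Lemmas 2 and 3. Choose $j^*$ such that the $j^*$th triple is $(a,q,m)$ and $2^{-j^*}\le\hat s$.

Every search terminates, by Proposition 1. The first inequality in (5) is (6) for the pair $(p^+,s^2)$. Hence Lemma 3 shows that run $j^*$, if reached, never fails. There is therefore a last run, of index at most $j^*$. Each of its cycles takes $d+4k(k+1)+1$ steps.

Consider now any run of index at most $j^*$, whether or not its parameters are those of Lemma 2. Let $(p^n,t_n)$ be the value of $(p,s)$ after $n$ successful cycles. Then $t_{n+1}=t_n^2$ and $t_n\le2^{-2^n}$. By (4)–(6) and the boundedness of $D$,

$$\|F(p^n)\|\le Ct_n. \tag{12}$$

(a) In the last run, (5) gives $\|p^{n+1}-p^n\|\le t_n^{1/2}$ for all $n$. So $\{p^n\}$ converges to some $x^*\in D$, with $\|p^n-x^*\|\le Ct_n^{1/2}$. By (12), $F(x^*)=0$. Since $v^n=F(p^n)$ and $y^n=p^n-\gamma v^n$, we obtain (11).

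(b) Each of the at most $j^*$ runs spends a bounded number of steps on its search. By (12), it then either fails or reaches $\|v\|\le\varepsilon$ within $\log_2\log_2(1/\varepsilon)+C$ cycles of bounded length. □

The proof also shows that a single point $a\in O$ may be used in all runs, unless it belongs to the null set $\mathcal N$.

We now turn to the setting of [9, Theorem 1]. Let $S^*=T^{-1}(0)$. It is assumed there that $T^{-1}$ is maximal $\rho$-hypomonotone in $V\times U$, that $U$ is convex, and that $S^*\cap U$ is nonempty and closed. Moreover $B(0,\beta)\subset V$ and $(S^*\cap U)+B(0,\delta)\subset U$, with $\beta,\delta>0$, and $\gamma>2\rho$. We need only two consequences. The first is

$$\langle y-y',v-v'\rangle\ge-\rho\|v-v'\|^2\quad\text{on }T\cap(U\times V). \tag{13}$$

The second is that (1) has a solution in $U\times V$ whenever $\operatorname{dist}(p,S^*\cap U)\le\varepsilon_0:=\min\{\delta,\beta\gamma/2\}$; see Lemma 1 and Corollary 1 of [9].

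COROLLARY 1. *In this setting, let $\Gamma=T\cap(U\times V)$, and assume that the intersection of $\Gamma$ with every ball is subanalytic. Let $\kappa=\sigma(\gamma/2-\rho)$ with $\sigma\in[0,1)$, and suppose that $\operatorname{dist}(x^0,S^*\cap U)<r:=\varepsilon_0/3$. Then the conclusions of Theorem* 1 *hold with $D=B(x^0,2r)$ and $O=\operatorname{int}B(x^0,r)$, and $x^*\in S^*\cap U$.*

*Proof.* By (13), any two pairs of $\Gamma$ satisfy

$$\langle v-v',(y+\gamma v)-(y'+\gamma v')\rangle\ge(\gamma-\rho)\|v-v'\|^2. \tag{14}$$

Hence $F$ is monotone, and A1 holds with $L=1/(\gamma-\rho)$. Every point of $D$ is within $\varepsilon_0$ of $S^*\cap U$, so $D\subset\Omega$. The graph of $F$ over $D$ is bounded, so A2 follows from (S1).

Take $\bar x\in S^*\cap U$ with $\|\bar x-x^0\|<r$, and let $a\in O$. For $p\in\partial D$,

$$\langle p-a,p-\bar x\rangle=\|p-(a+\bar x)/2\|^2-\|a-\bar x\|^2/4>0.$$

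Since $F$ is monotone and $F(\bar x)=0$, we get $\langle F(p)+\lambda(p-a),p-\bar x\rangle>0$ on $\partial D$ for all $\lambda>0$. By Brouwer's theorem, $F+\lambda(\cdot-a)$ has a zero in $\operatorname{int}D$. This is A3. Finally, $F(x^*)=0$ means that $(x^*,0)\in\Gamma$. □

For a semialgebraic maximal monotone operator with a zero, Corollary 1 applies with $U=V=\mathbb R^d$, any $\gamma>0$, and any $\kappa<\gamma/2$. Then $x^0$ is arbitrary, provided that $r>\operatorname{dist}(x^0,S^*)$.

*Remark* 1. Under the assumptions of Corollary 1, the search can be done by the hybrid iteration itself. Fix $s\le2^{-j}$, and let $\lambda=s^q$ be so small that $\kappa\lambda<1$ and

$$b:=\frac1{L+\lambda}-\frac{\kappa}{1-\kappa\lambda}>\frac\gamma2.$$

This is possible because $1/L-\kappa>\gamma/2$. Given $z\in D$, take the output $z'$ of an $s$-step at $z$, put $g=H_s(z')$, and let $z^+$ be the projection of $z-\gamma g$ onto $D$.

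Let $c\in\operatorname{int}D$ be the zero of $H_s$. From (14) and the Cauchy–Schwarz inequality, $\langle g,z'-c\rangle\ge\|g\|^2/(L+\lambda)$. From (3), $\|z'-z\|\le\kappa\|g\|/(1-\kappa\lambda)$. Hence $\langle g,z-c\rangle\ge b\|g\|^2$, and

$$\|z^+-c\|^2\le\|z-c\|^2-\gamma(2b-\gamma)\|g\|^2.$$

Since also $\|g\|\ge\lambda\|z'-c\|$, an output in $D$ satisfying (6) appears within a number of steps independent of the errors.

Hypomonotonicity can be replaced by a purely topological condition.

COROLLARY 2. *Assume* A1 *and* A2.  *If $F$ has no zero on $\partial D$ and $\deg(F,\operatorname{int}D,0)\ne0$, then the conclusions of Theorem* 1 *hold with $O=\mathbb R^d$.*

*Proof.* For each $a$ and all small $\lambda$, we have $\lambda\|p-a\|<\|F(p)\|$ on $\partial D$. Thus $F+\lambda(\cdot-a)$ has the same degree as $F$, and A3 holds. □

For example, Corollary 2 applies near the origin to $T(x)=-x^3$, for every $\gamma>0$.

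## 5. A lower bound for the usual error test.

We now restrict the steps to $w=0$, so that (3) becomes (2). The operators constructed below are strongly monotone and Lipschitz. In particular, their inverses satisfy the Lipschitz assumption of [9, Theorem 2].

THEOREM 2. *Let $d\ge2$, $\gamma>0$, and $\kappa>0$. There is $C>0$ with the following property. Consider any deterministic procedure which chooses each center $p_n\in\mathbb R^d$ as a function of the pairs returned for $p_1,\dots,p_{n-1}$. Then there exist a subanalytic, Lipschitz, strongly monotone map $T:\mathbb R^d\to\mathbb R^d$, with zero $x^*\in B(0,1)$, and answers $(y_n,v_n)\in T$ satisfying* (2) *for the centers $p_n$, such that*

$$\min\{\|p_n-x^*\|,\|v_n\|\}\ge\exp(-Cn^{d/(d-1)})\qquad\text{for all }n\ge1. \tag{15}$$

Thus residual $\varepsilon$ requires at least $(C^{-1}\log(1/\varepsilon))^{1-1/d}$ steps. For $\kappa<\gamma/2$, Corollary 1 solves the same problems in $O(\log\log(1/\varepsilon))$ steps of type (3).

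The idea is that an error proportional to $\|v\|$ allows every answer to point in a new direction. The operator can then be modified between these directions. For a map $g$ on the complex ball $\{\zeta\in\mathbb C^d:\|\zeta\|\le2\}$, write $|g|$ for the supremum of $\|g(\zeta)\|$ over that ball.

LEMMA 4. *Let $d\ge2$. There is $C_1$, depending only on $d$, with the following property. If $u_1,\dots,u_n\in\mathbb R^d$ are unit vectors with mutual distances at least $\eta\in(0,1]$, and $b_1,\dots,b_n\in\mathbb R^d$, then some real polynomial map $\psi$ satisfies $\psi(u_i)=b_i$ for all $i$, and $|\psi|\le e^{C_1/\eta}\max_i\|b_i\|$.*

*Proof.* Let $\nu=\lceil10/\eta\rceil$, and define a polynomial $W$ of degree less than $d\nu$ by

$$W(\cos t)=\left(\frac{\sin(\nu t/2)}{\nu\sin(t/2)}\right)^{2d}.$$

Then $W(1)=1$ and $0\le W\le1$ on $[-1,1]$. For distinct unit vectors, $W(\langle u,u'\rangle)\le(2/(\nu\|u-u'\|))^{2d}$.

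By comparison of volumes, for each integer $l\ge1$ at most $(5l)^d$ of the $u_j$ are within $(l+1)\eta$ of a given $u_i$. Hence

$$\sum_{j\ne i}W(\langle u_i,u_j\rangle)\le\sum_{l\ge1}(5l)^d\left(\frac{2}{\nu l\eta}\right)^{2d}\le5^{-d}\sum_{l\ge1}l^{-d}\le\frac12.$$

By diagonal dominance, the interpolation conditions have a solution

$$\psi(\zeta)=\sum_jW(\langle\zeta,u_j\rangle)\,\alpha_j,\qquad\|\alpha_j\|\le2\max_i\|b_i\|,$$

where the pairing is extended bilinearly. Bernstein's inequality for polynomials bounded by $1$ on $[-1,1]$ gives $|W(t)|\le5^{d\nu}$ for complex $t$ with $|t|\le2$. Since $n\le(3/\eta)^d$, the bound on $|\psi|$ follows. □

*Proof of Theorem* 2. Let $x\in\mathbb R^d$, and let $g$ be holomorphic in the open complex ball of radius 2, continuous on its closure, and real on real points, with $|g|\le1/20$. Define

$$R_{x,g}(v)=x+v+\|v\|\,g(v/\|v\|),\qquad R_{x,g}(0)=x.$$

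By Cauchy's estimate, $\|g'(u)\|\le1/20$ for real unit vectors $u$. The derivative of the last term at $v=\|v\|u$ is $g(u)u^t+g'(u)(I-uu^t)$, so that term is $1/10$-Lipschitz. Consequently $R_{x,g}$ is a Lipschitz, strongly monotone, subanalytic bijection, and so is its inverse. The map $R_{x,g}+\gamma I$ is a $(\gamma+2)$-Lipschitz bijection.

Let $\alpha=\min\{1,\kappa/(\gamma+2)\}$. By comparison of areas, there is $c_0\in(0,1]$ such that every spherical cap of radius $\alpha$ contains a point at distance at least

$$\eta_n=c_0n^{-1/(d-1)}$$

from any $n-1$ given unit vectors. Define

$$\delta_1=\frac14,\qquad\delta_{n+1}=\frac{e^{-C_1/\eta_n}}{20(\gamma+2)(n+1)^2}\,\delta_n. \tag{16}$$

Then $\sum_{j>n}\delta_j\le\delta_n/2$, and $\log(1/\delta_n)\le Cn^{d/(d-1)}$.

Starting from $x_0=0$ and $g_0=0$, we construct points $x_n$, polynomial maps $g_n$ with $|g_n|\le1/20$, and the answers $(y_n,v_n)$. We maintain three properties for $i\le n$:

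- $R_{x_n,g_n}(v_i)=y_i$;
- $\|v_i\|\ge\delta_i/(\gamma+2)$;
- the directions $u_i=v_i/\|v_i\|$ have mutual distances at least $\eta_n$.

Suppose that the procedure has chosen $p_n$. Pick $b$ with $\|b\|=\delta_n$ such that $x_n=x_{n-1}+b$ satisfies $\|p_n-x_n\|\ge\delta_n$. If $n=1$, put $g_1=0$. Otherwise, Lemma 4 provides $\psi$ with $\psi(u_i)=-b/\|v_i\|$ for $i<n$, and

$$|\psi|\le e^{C_1/\eta_{n-1}}\frac{(\gamma+2)\delta_n}{\delta_{n-1}}=\frac1{20n^2}, \tag{17}$$

using (16) in the equality. Put $g_n=g_{n-1}+\psi$. Summing (17) gives $|g_n|\le1/20$. The two modifications cancel at each earlier answer, so $R_{x_n,g_n}(v_i)=y_i$ for $i<n$.

Let $\bar v$ solve $R_{x_n,g_n}(\bar v)+\gamma\bar v=p_n$. Then $\|\bar v\|\ge\|p_n-x_n\|/(\gamma+2)\ge\delta_n/(\gamma+2)$. Choose a unit vector $u_n$ within $\alpha$ of $\bar v/\|\bar v\|$ and at distance at least $\eta_n$ from $u_1,\dots,u_{n-1}$. Answer with

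$$v_n=\|\bar v\|u_n,\qquad y_n=R_{x_n,g_n}(v_n).$$

The three properties are preserved, and (2) holds because

$$\|y_n+\gamma v_n-p_n\|\le(\gamma+2)\|v_n-\bar v\|\le\kappa\|v_n\|.$$

By (16) and (17), $x_n\to x^*\in B(0,1)$, and $g_n$ converges uniformly to a map $g$ of the kind considered above. Let $T=R_{x^*,g}^{-1}$. Then $T(x^*)=0$, and $(y_n,v_n)\in T$ for all $n$. Finally,

$$\|p_n-x^*\|\ge\delta_n-\sum_{j>n}\delta_j\ge\delta_n/2,\qquad\|v_n\|\ge\delta_n/(\gamma+2),$$

which gives (15). □

*Remark* 2. The bound (15) excludes every order of convergence greater than one, but it does not exclude superlinear convergence. We have not determined the optimal rate under the test (2) for general subanalytic operators.

## 6. Inexact proximal method of multipliers.

We first show that, for the operators arising in multiplier methods, a step (3) needs no inner loop. The formula below is a shifted form of the forward-backward-forward step of [20], whose relation to relative error tests was noted in [17].

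LEMMA 5. *Let $T=G+A$, where $A$ is maximal monotone and $G:\mathbb R^d\to\mathbb R^d$ is $\ell$-Lipschitz, and let $\gamma\ell<1/2$. Then* A1 *holds with $\Gamma=T$, $\Omega=\mathbb R^d$, $L=1/\gamma$, and $\kappa=\gamma^2\ell/(1-\gamma\ell)$. A step at $(p,w)$ is given by*

$$x=p-\gamma w,\qquad y=(I+\gamma A)^{-1}(p-\gamma G(x)),\qquad v=G(y)-G(x)+\frac{p-y}{\gamma}. \tag{18}$$

*Proof.* The map $y\mapsto(I+\gamma A)^{-1}(p-\gamma G(y))$ is a contraction, so (1) is solvable for every $p$. Two pairs of $T$ satisfy $\langle y-y',v-v'\rangle\ge-\ell\|y-y'\|^2$. Therefore

$$\|(y-y')+\gamma(v-v')\|^2\ge(1-2\gamma\ell)\|y-y'\|^2+\gamma^2\|v-v'\|^2,$$

which gives $L=1/\gamma$. Also $\kappa L=\gamma\ell/(1-\gamma\ell)<1$.

The pair in (18) belongs to $T$, and its error is $e=y+\gamma v-p=\gamma(G(y)-G(x))$. Since $y-x=e-\gamma(v-w)$, we get $\|e\|\le\gamma\ell(\|e\|+\gamma\|v-w\|)$. This is (3). □

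Consider now the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in Q, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^l$ are analytic, and $Q$ is closed, convex, and semialgebraic. This includes nonlinear, second-order cone, and semidefinite programs with analytic data. The Karush–Kuhn–Tucker (KKT) pairs are the zeroes of $G+A$, where

$$G(x,\mu)=(\nabla f(x)+\nabla g(x)^t\mu,\ -g(x)),\qquad A(x,\mu)=\{0\}\times N_Q^{-1}(\mu),$$

and $N_Q$ is the normal cone operator. Subproblem (1) for $G+A$ is that of the proximal method of multipliers. The resolvent of $A$ costs one projection onto $Q$.

Let $\bar x$ be a strict local minimizer of (P) satisfying Robinson's constraint qualification,

$$\mu\in N_Q(g(\bar x)),\quad\nabla g(\bar x)^t\mu=0\quad\Longrightarrow\quad\mu=0. \tag{19}$$

Its set $\Lambda$ of multipliers is then nonempty and compact. Linear rates for multiplier methods are known under second-order sufficient conditions; see, e.g., [7], [16]. We assume no second-order condition, and neither strict complementarity nor uniqueness of the multiplier.

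Take $R>\max_{\mu\in\Lambda}\|\mu\|$, and let $D=B(\bar x,r)\times B(0,R)$. Let $\Pi_D$ be the projection onto $D$, and let $\ell$ be a Lipschitz constant of $G$ on $D$.

THEOREM 3. *In this setting, let $r>0$ be sufficiently small and let $\gamma\ell<1/2$. Apply Algorithm* 1 *to $T=G\circ\Pi_D+A$, with $O=\mathbb R^{n+l}$ and the steps* (18). *Then the conclusions of Theorem* 1 *hold, and the limit is $(\bar x,\bar\mu)$ for some $\bar\mu\in\Lambda$. In particular, residual $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ evaluations of $\nabla f$, $g$, $\nabla g$, and the projection onto $Q$.*

*Proof.* Assumption A1 follows from Lemma 5, and A2 follows from (S1).

We verify A3. Take $r$ so small that $\bar x$ is the unique minimizer of (P) on $B(\bar x,r)$. Given $a=(a',a'')$ and $t>0$, let $x_t$ minimize

$$f(x)+\frac t2\|x-a'\|^2+\frac1{2t}\operatorname{dist}^2(g(x)+ta'',Q)$$

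over that ball. The value at $\bar x$ is $f(\bar x)+O(t)$. Hence every cluster point of $x_t$, as $t\to0$, is feasible and has objective value at most $f(\bar x)$. It follows that $x_t\to\bar x$.

Let $\xi_t$ be the projection of $g(x_t)+ta''$ onto $Q$, and put $\mu_t=(g(x_t)+ta''-\xi_t)/t$. For small $t$ the minimizer is interior, so

$$\nabla f(x_t)+\nabla g(x_t)^t\mu_t=t(a'-x_t),\qquad\xi_t-g(x_t)=t(a''-\mu_t),\qquad\mu_t\in N_Q(\xi_t). \tag{20}$$

We have $\xi_t\to g(\bar x)$. If $\mu_t$ were unbounded as $t\to0$, normalizing it in (20) would contradict (19). So $\mu_t$ is bounded, and its cluster points belong to $\Lambda$.

Put $y_t=(x_t,\mu_t)$ and $v_t=t(a-y_t)$. Then $v_t\to0$, and both $y_t$ and $y_t+\gamma v_t$ lie in $\operatorname{int}D$ for small $t$. By (20), $(y_t,v_t)\in T$. Since $y_t+t^{-1}v_t=a$, A3 holds.

Theorem 1 now gives convergence to a zero of $T$ in $D$, which is a KKT pair. It remains to show that, for small $r$, every KKT pair in $D$ has first component $\bar x$. Otherwise (S6) provides a $C^1$ curve $(x(t),\mu(t))$ of KKT pairs with $x(t)\ne\bar x$ and $x(t)\to\bar x$. Since $\mu(t)\in N_Q(g(x(t)))$, the function $t'\mapsto\langle\mu(t),g(x(t'))\rangle$ is maximal at $t'=t$. Therefore

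$$\frac{d}{dt}f(x(t))=-\Big\langle\mu(t),\frac d{dt}g(x(t))\Big\rangle=0.$$

Thus the feasible points $x(t)$ satisfy $f(x(t))=f(\bar x)$, contradicting the strictness of $\bar x$. □

When $f$ and $g$ are affine, $G$ is monotone and globally Lipschitz. If $\gamma\ell<1/3$, then $\kappa<\gamma/2$ in Lemma 5, so Corollary 1 and Remark 1 apply directly to $G+A$. Neither strictness nor (19) is then needed. In particular, the bound $O(\log\log(1/\varepsilon))$ holds for every linear semidefinite program that has a KKT pair.
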